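# Trend Detection against an Adaptive Adversary: Tight Bounds for Choosing $m$ of $K$ Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakhe and Reiffenhäuser studied a bandit problem in which the learner picks $m$ of $K$ actions per round and the run splits into $N$ trends, each with a best set that leads by a gap $\Delta$. They obtained switching regret $\tilde O(Nm\sqrt{KT}/\Delta)$. We determine how far this guarantee can be improved if it must also hold when the losses react to the learner's past. Let $d=K-m$ and

$$\Psi=m\ln\Big(1+\frac{\min\{d,1/\Delta\}}{m}\Big)+\ln\frac1\Delta .$$

For long horizons and known $N\ge2$, the minimax regret is $\Theta(\sqrt{Nd\Psi T})$. An algorithm that is optimal for two trends has regret $\Omega(\min\{\Delta T,N\sqrt{d\Psi T}\})$ on $N$ trends, and $O(N\sqrt{d\Psi T})$ is attainable without knowing $N$. The hidden constants are absolute. The lower bound builds two adversaries, one with a single trend and one with $N$, under which the learner's observations have exactly the same law.

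## I. Introduction

Imagine an editor who fills $m$ slots on a front page from $K$ stories and sees clicks only on the stories shown. At any time some $m$ stories clearly outperform the rest, and occasionally this set changes. To notice a change, she has to try stories that have been doing badly. Readers also react to her choices: a story may lose most of its appeal once it has been tried a few times. How much must she pay to stay current?

Nakhe and Reiffenhäuser [1] formalized this problem without the readers' reaction, so their losses are fixed in advance. Their algorithms monitor all actions at random times and restart a base learner when the best set appears to have changed. The resulting regret bound is linear in $N$, in $m$ and in $1/\Delta$.

One might hope to remove the last two factors from the leading term. A change that involves many actions is expensive, but there are many places to notice it. A small gap is slow to test, but each test round is cheap. We show that this hope fails when losses can react, and we identify the exact order of the factor that remains.

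**Summary of Contribution:** Let $R_N$ be the worst expected regret of an algorithm against adaptive adversaries with at most $N$ trends. In the stochastic regime of [1], Theorem 5 shows that every algorithm satisfies

$$R_N\ \ge\ c\,\min\Big\{\Delta T,\ \frac{N d\,\Psi\,T}{R_1}\Big\}\qquad(N\ge2).$$

Theorem 6 carries this over to the adversarial regime with a gap. Theorem 11 gives a restarting algorithm that matches the trade-off for long horizons. It replaces the factor $m\sqrt{\ln T}/\Delta$ of [1] by $\sqrt\Psi$, against a stronger adversary. For $m\le K/2$ there are three ranges.

| Gap | Order of $\Psi$ |
|---|---|
| $\Delta\ge 1/m$ | $1/\Delta$ |
| $1/d\le\Delta\le1/m$ | $m\ln\frac{e}{m\Delta}$ |
| $\Delta\le1/d$ | $\ln\binom Km+\ln\frac1\Delta$ |

The lower bound uses adaptivity. In the oblivious model of [1], it says that any further improvement must exploit obliviousness.

## II. Previous Work

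Without a gap, Exp3.S [2] has switching regret $\tilde O(\sqrt{NKT})$ when tuned to $N$, and Vural et al. [3] obtain $\tilde O(\sqrt{NmKT})$ for $m$ plays. Chen et al. [4] give a semi-bandit bound proportional to $\sqrt{NT}/\Delta$, where $N$ counts all changes of distribution. Lower bounds of order $\sqrt T$ and $\sqrt{NT}$ at a constant gap appear in [5] and [6]. For $m=1$ and an oblivious adversary, $\tilde O(\sqrt{NKT})$ is possible without knowing $N$ [7, 8, 9].

The closest results concern adaptive adversaries and $m=1$. Marinov and Zimmert [10] show that the product of static and switching regret is $\Omega(NKT)$, using a gap that shrinks with $T$. Qian and Wei [11] obtain $\Omega(NT)$ with two actions and deterministic losses. We take from them the idea of ending a trend once the learner has examined it. Both papers charge static regret on sequences whose best action does change, whereas our $R_1$ involves only instances in which it never changes. Neither has a factor like $\Psi$. To our knowledge, no earlier lower bound shows that the coefficient of $\sqrt T$ at a fixed gap grows with $m$ and $1/\Delta$.

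Several other ingredients are borrowed. Shrinking a set of candidates is the classical way to force a logarithm in prediction with experts, and our disclosure step is a splitting of the posterior in the sense of Aumann and Maschler [12]. The algorithm uses exponential weights with a floor [13], online gradient steps [14] and a sequential test in the style of Wald. Paying for exploration with gains over a reference policy appears in [9, 11].

## III. Problem Setting

Fix $1\le m<K$, and put $d=K-m$ and $D=\min\{d,1/\Delta\}$. For a vector $v$ write $v(A)=\sum_{a\in A}v(a)$.

In round $t\le T$ the adversary picks an $m$-set $S_t$ and a distribution on $[0,1]^K$ with mean $\mu_t$. Simultaneously the learner picks an $m$-set $A_t$. A loss vector $\ell_t$ is drawn from the distribution, and the learner sees $\ell_t(a)$ for $a\in A_t$. The coordinates of $\ell_t$ may be dependent. The adversary may use private randomness and all earlier plays and losses, but not the learner's current coins.

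A *trend* is a maximal interval on which $S_t$ is constant. We consider the two regimes of [1].

1. **Dynamic Stochastic Regime (DSR).** In every round, $\mu_t(a)-\mu_t(b)\ge\Delta$ for all $b\in S_t$ and $a\notin S_t$.
2. **Adversarial Regime with Gap (ARG).** Here $\ell_t=\mu_t$. On every window $z$ of $C$ consecutive rounds inside a trend, $\sum_{t\in z}(\mu_t(a)-\mu_t(b))\ge\Delta C$ for all $b\in S_t$ and $a\notin S_t$.

Set $C=1$ in the DSR. In both regimes, cutting an interval $I$ inside a trend into windows gives

$$\sum_{t\in I}(\mu_t(a)-\mu_t(b))\ge\Delta|I|-2C\qquad(b\in S_t,\ a\notin S_t).\tag{1}$$

For a given algorithm and regime, $R_N$ is the supremum of $\mathbb E\sum_t(\mu_t(A_t)-\mu_t(S_t))$ over adversaries that almost surely produce at most $N$ trends.

*Assumption:* $0<\Delta\le1/8$, and the learner knows $\Delta$ and $C$. Our $\Delta$ is the known lower bound on the separation parameter of [1].

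## IV. The Construction

We first describe a random experiment in which many sets of good actions are hidden at once. The experiment is not itself a legal adversary. Two legal adversaries are derived from it in Section V.

Let $\delta$ be the power of two in $[2\Delta,4\Delta)$, so $1/(4\delta)$ is a positive integer. Take integers $1\le j\le m$ and $\Lambda\ge1$ with

$$j\cdot128^{\Lambda-1}\le\frac1{4\delta}.\tag{2}$$

For $0\le i<\Lambda$ put $r_i=512\cdot128^{\Lambda-1-i}$ and $g_i=128^{-i}/4$. Then $\delta\le g_i\le1/4$ and $r_0\le64/\Delta$.

Fix an $m$-set $S^\circ$. Of its actions, $j$ always have loss $1/2$ and the rest always have loss $0$. The other $d$ actions are *outside* actions.

**Cohorts.** A cohort is born with $j$ disjoint groups of $r_0$ *candidates*. Each group has a secret *star*, chosen uniformly and independently. The experiment uses one of two kinds of cohort throughout.

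- *Wide:* all candidates are outside actions. We require $jr_0\le d/2$.
- *Thin:* $j=1$, one candidate is an outside action, and the others are dummies that cannot be played.

A candidate is *real* if it is an action. A cohort is *genuine* if its stars are real. An outside action that is not a candidate of a living cohort is *free* and has loss $1$.

Before each round, cohorts are born one at a time from the lowest-numbered free actions until too few remain. Thus at least $d/2$ actions are candidates in every round, and at most $d$ cohorts are alive.

**Runs.** Each real candidate is in a *run*, which has an amplitude $g$ and a counter $X$ starting at $0$. Its loss is Bernoulli with mean $1/2-g$ if it is a star and $1/2+g$ otherwise, independently given the stars. An observed $0$ raises $X$ by one and an observed $1$ lowers it by one. The run is *complete* when $|X|=1/(4g)$.

**Stages.** A cohort goes through stages $i=0,\dots,\Lambda-1$. When stage $i$ begins, each real candidate is *hot* and starts a run of amplitude $g_i$. On completing this run it becomes *cold* and starts a run of amplitude $\delta$. The stage ends after the first round in which either of the following holds:

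- at least half of the cohort's real candidates are cold;
- one of its cold runs is complete.

Let $Z_a$ be the product of $\big(\frac{1+2g}{1-2g}\big)^X$ over the runs of $a$ in the current stage, with $Z_a=1$ for dummies. Let $q(a)$ be $Z_a$ divided by the sum of $Z$ over the group of $a$. Convexity gives $\ln\frac{1+2g}{1-2g}\le4g\ln3$ for $g\le1/4$. Hence $Z_a\in[1/9,9]$, and throughout stage $i$, including its end,

$$\frac1{81r_i}\le q(a)\le\frac{81}{r_i}<\frac14.\tag{3}$$

**Thinning.** Suppose a stage $i<\Lambda-1$ ends. In each group, the vector $r_{i+1}q$ has entries in $[0,1]$ by (3), and they sum to the integer $r_{i+1}$. It is therefore a convex combination $\sum_Uc_U\mathbf 1_U$ of indicator vectors of $r_{i+1}$-subsets. Fix such a combination as a function of $q$. If the star is $s$, draw $U\ni s$ with probability $c_U/(r_{i+1}q(s))$, independently across groups. The group is replaced by $U$, and the discarded actions become free.

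A cohort *dies* when its last stage ends or when it has no real candidate left. Its actions then become free.

The *record* consists of the learner's random seed, the plays, the observed losses, the groups and the stars of dead cohorts. Let $\mathcal F_t$ be the record just before round $t$, after births. It determines $A_t$.

**Lemma 1.** *At every point, given the record, the stars of the living groups are independent, and $a$ is the star of its group with probability $q(a)$.*

*Proof.* We use induction over the steps of the experiment. Births preserve the claim. Plays, amplitudes and the ends of stages are determined by the record.

Given the stars, the likelihood of a round's observations is proportional to a product over the observed stars. A star contributes $\frac{1+2g}{1-2g}$ if its loss is $0$, and the reciprocal otherwise. So Bayes' rule preserves independence and performs exactly the update of $Z$.

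In a thinning step, each pair $(s,U)$ with $s\in U$ has probability $c_U/r_{i+1}$. The star is thus uniform on $U$, which agrees with the reset counters. Finally, revealing the stars of a dead cohort does not affect the others, by independence. ∎

These conditional laws do not depend on the learner's seed, so an adversary can compute them.

## V. Regret Analysis

Fix an algorithm and work in the DSR. Write $g_t(a)$ for the amplitude of action $a$ in round $t$, with $g_t(a)=0$ if $a$ is not a candidate. We show that examining candidates is charged to $R_1$, that few genuine cohorts can therefore die, and that the long-lived cohorts are charged to $R_N$.

**Lemma 2.** *In the experiment,*

$$\mathbb E[\ell_t(A_t)-\ell_t(S^\circ)\mid\mathcal F_t]\ge\tfrac12g_t(A_t)\qquad\text{and}\qquad\mathbb E\sum_tg_t(A_t)\le2R_1 .$$

*Proof.* By Lemma 1 and (3), a real candidate of amplitude $g$ has conditional mean

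$$\tfrac12+g(1-2q(a))\ge\tfrac12+\tfrac g2\ge\tfrac12+\Delta .$$

Free actions have loss $1$, and actions of $S^\circ$ have loss at most $1/2$. This gives the first inequality.

Now let an adversary generate only the record. In each round it sets $S_t=S^\circ$ and posts the conditional law of $\ell_t$ given $\mathcal F_t$. It draws thinned groups, and the stars of dying cohorts, from their conditional laws given the record. By induction, the record has the same law as in the experiment. The display shows that this is a DSR adversary with one trend, so its regret is at most $R_1$. ∎

**Lemma 3.** *The number $J$ of genuine cohorts that die during the $T$ rounds satisfies*

$$\mathbb EJ\le\bar J:=\frac{2^{13}R_1}{jr_0\Lambda}+d .$$

*Proof. Step 1: completed runs are expensive.* Consider the sum of $16gX^2$ over all runs begun so far, keeping the last value of each run that has ended. A completed run contributes $1/g$. An observation raises $X^2$ in conditional expectation by at most $1+2\cdot\frac1{4g}\cdot2g=2$. By Lemma 2,

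$$\mathbb E\sum_{\text{completed runs}}\frac1g\le32\,\mathbb E\sum_tg_t(A_t)\le64R_1 .$$

*Step 2: finished stages need completed runs.* Give a stage $i$ with $n$ real candidates the weight $n\,128^i$, which is at most $jr_0$. If the stage ends with half of these candidates cold, its completed runs contribute at least $n/(2g_i)$, twice its weight. Otherwise a cold run is complete, and it contributes $1/\delta\ge jr_0/128$ by (2). So the finished stages have expected total weight at most $128\cdot64R_1$. At most $d$ stages are unfinished.

*Step 3: weights count genuine cohorts.* By Lemma 1, when a stage begins its cohort is genuine with conditional probability $n/(jr_i)$. This is the weight divided by $jr_0$. A genuine cohort never loses its stars, so it dies only after all $\Lambda$ stages. Therefore

$$jr_0\Lambda\,\mathbb EJ\le\mathbb E[\text{total weight of stages begun}]\le2^{13}R_1+djr_0 .\qquad∎$$

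**Lemma 4.** *Let $N\ge2$, $n^*=\lfloor N/2\rfloor$ and $\alpha=\min\{1/(4d),\,n^*/(8\bar J)\}$. Then*

$$R_N\ge\frac{\alpha dT}{5184\,r_0}.$$

*Proof.* Mark each cohort at birth with probability $\alpha$, independently of everything else. A marked cohort is *selected* if no other marked cohort is alive at its birth. At most one selected cohort is alive at a time.

*The adversary.* Enlarge the record by the marks and by the stars of selected cohorts. The adversary generates this enlarged record from its conditional laws, as in Lemma 2. While a genuine selected cohort is alive, $S_t$ consists of its $j$ stars and the $m-j$ actions of loss $0$. Otherwise $S_t=S^\circ$. When the $n^*$-th genuine selected cohort dies, the adversary *stops*: it keeps the last $S_t$ forever, with loss $0$ on this set and $1$ elsewhere.

There are at most $2n^*\le N$ trends. Before stopping, real stars of the selected cohort have mean at most $1/2-2\Delta$. By Lemma 1, every other outside action has mean at least $1/2+\Delta$. So the adversary is legal. Until it stops, the enlarged record has the same law as in the experiment.

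*Its regret.* Let $O_t$ be the event that the adversary has not stopped before round $t$. Regret after stopping is nonnegative. The event $O_t$ is determined by $\mathcal F_t$ and the marks, so Lemma 2 gives $\mathbb E[\mathbf 1_{O_t}(\mu_t(A_t)-\mu_t(S^\circ))]\ge0$. Hence

$$R_N\ge\sum_t\mathbb E\big[\mathbf 1_{O_t}(\mu_t(S^\circ)-\mu_t(S_t))\big].$$

The difference on the right is the total amplitude of the real stars of the living selected cohort, or $0$ if there is none.

Let $J_t$ count the genuine cohorts that died before round $t$. Condition on the whole unmarked experiment, and fix a cohort alive in round $t$. It is selected and $O_t$ holds whenever the following three things happen:

- it is marked;
- none of the at most $d$ other cohorts alive at its birth is marked;
- fewer than $n^*$ of the $J_t$ dead genuine cohorts are marked.

By a union bound and Markov's inequality, this has probability at least $\alpha(1-\alpha d-\alpha J_t/n^*)$. That is at least $\alpha/2$ when $J_t\le2\bar J$. Writing $g_t^*$ for the total amplitude of all living real stars, we obtain

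$$R_N\ge\frac\alpha2\sum_t\mathbb E\big[\mathbf 1\{J_t\le2\bar J\}\,g_t^*\big].$$

In every round at least half of the real candidates of each cohort are hot, so at least $d/4$ actions are hot. By (3), a hot action in stage $i$ contributes $q(a)g_i\ge1/(324r_0)$ to $\mathbb E[g_t^*\mid\mathcal F_t]$, whatever $i$ is. The event $\{J_t\le2\bar J\}$ is determined by $\mathcal F_t$ and has probability at least $1/2$ by Lemma 3. Multiplying these bounds proves the claim. ∎

**Theorem 5.** *There is an absolute constant $c>0$ such that in the DSR, for every algorithm, every $T$ and every $N\ge2$,*

$$R_N\ge c\,\min\Big\{\Delta T,\ \frac{Nd\Psi T}{R_1}\Big\}.$$

*Proof.* We have $\alpha\ge\min\{1/(16d),\,n^*jr_0\Lambda/(2^{17}R_1)\}$ and $r_0\le64/\Delta$. So Lemma 4 gives the claim with $j\Lambda$ in place of $\Psi$. It remains to choose parameters with $j\Lambda=\Omega(\Psi)$.

For thin cohorts take $\Lambda=1+\lfloor\log_{128}\frac1{4\delta}\rfloor$. Then (2) holds and $128^\Lambda>1/(16\Delta)$, so $\Lambda\ge\frac18\ln\frac1\Delta$. If $d<1024$, then $m\ln(1+D/m)\le D<1024\Lambda$ and we are done.

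If $d\ge1024$, we may also use wide cohorts. Put

$$D'=\min\Big\{\Big\lfloor\frac d{1024}\Big\rfloor,\frac1{4\delta}\Big\}\ge\frac D{2048},\qquad j=\min\{m,D'\},\qquad\Lambda=1+\Big\lfloor\log_{128}\frac{D'}j\Big\rfloor .$$

Then (2) holds and $jr_0\le512D'\le d/2$. If $D'\le m$, then $j\Lambda=D'$. Otherwise $j=m$ and $1+D'/m\le2\cdot128^\Lambda$. In both cases, using concavity for the second step,

$$j\Lambda\ge\frac m6\ln\Big(1+\frac{D'}m\Big)\ge\frac m{6\cdot2048}\ln\Big(1+\frac Dm\Big).$$

We use whichever kind of cohort gives the larger $j\Lambda$. ∎

### Extension to the Adversarial Regime with Gap

**Theorem 6.** *Let $\Delta\le1/16$ and $C\ge40\ln(KT)/\Delta^2$. Then Theorem 5 holds in the ARG, with another absolute constant and with $R_N+1$ and $R_1+1$ in place of $R_N$ and $R_1$.*

*Proof.* Take any DSR adversary with gap $2\Delta$. Draw its loss vectors privately and post them as point masses. Suppose that at some time $|\sum_{t\in I}(\ell_t(a)-\mu_t(a))|>\Delta C/4$ for an action $a$ and an interval $I$ of at most $C$ rounds. From the next round on, keep $S_t$ fixed, with loss $0$ on it and $1$ elsewhere.

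This adds no trend. On each window inside a trend, the gaps sum to at least $2\Delta C-2(\Delta C/4+1)\ge\Delta C$. So we have an ARG adversary with gap $\Delta$.

By the Azuma–Hoeffding inequality, the modification occurs with probability at most $2KT^2e^{-\Delta^2C/8}\le2KT^2(KT)^{-5}$. It changes the realized regret by at most $2mT$, and hence the expected regret by at most $1$. Thus, for every number of trends, the DSR regret at gap $2\Delta$ exceeds the ARG regret by at most $1$. Apply Theorem 5 at gap $2\Delta$, noting that doubling $\Delta$ at most halves $\Psi$. ∎

## VI. A Matching Algorithm

The algorithm works in both regimes. It learns an *incumbent* set $\hat S$ and plays it, apart from rare probes. Gains from probes are saved, and it restarts only when the savings cover a new learning phase.

The actions outside $\hat S$ are divided into *blocks*.

- If $d\le1/\Delta$, they form one block, and $k=\lceil1/\Delta\rceil$.
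- If $d>1/\Delta$, each action is its own block, and $k=\lceil1/(m\Delta)\rceil$.

For each block $G$ and each nonempty $H\subseteq G$ with $|H|\le m$, we keep a weight $w_H\ge\nu$. Here $1/\nu$ is the number of such sets that contain a given action. Put

$$\pi_a=\sum_{H\ni a}w_H\ge1,\qquad V_G=\sum_{H\subseteq G}(w_H-\nu).$$

Each $a\notin\hat S$ also has an integer account $y_a\ge0$. The remaining parameters are

$$L=\Big\lceil\frac{4C}\Delta+\frac{24K^2\ln(KT)}{\Delta^2}\Big\rceil,\qquad M=mL,\qquad\Gamma=2C+\frac{8m+32\ln(KT)}\Delta,$$

$$\beta=\frac1{2d\Gamma},\qquad W=\Big\lceil\frac{8(M+k)}{\beta\Delta}\Big\rceil,\qquad\eta_0=\frac\Delta{6d^2W}.$$

Note that $1/\eta_0$ is polynomial in $K$, $C$, $1/\Delta$ and $\ln T$.

**Algorithm 1** (parameter $0<\eta\le\eta_0$)

*Learning phase.* Play independent uniform $m$-sets for $L$ rounds. Let $\hat S$ be the $m$ actions with the smallest total observed loss. Let $p$ be uniform on $\hat S$, and set all $w_H=\nu$ and all $y_a=0$.

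*Monitoring phase.* In each round:

1. Choose at most one *probe*. For each $a\notin\hat S$, it is a *scout* of $a$ with probability $\eta\pi_a$. If $y_a\ge1$, it is a *check* of $a$ with probability $\beta$.
2. Draw $b\sim p$ and toss a fair coin. If some $a$ is probed and the coin shows tails, play $\hat S$ with $b$ replaced by $a$. Otherwise play $\hat S$.
3. If $a$ is probed, draw $\xi=\mathrm{Ber}(\ell_t(b))$ on heads and $\xi=-\mathrm{Ber}(\ell_t(a))$ on tails. Without a probe, $\xi=0$.
4. On heads, replace $p$ by the Euclidean projection of $p+\frac\Delta{4m}\ell_t|_{\hat S}$ onto the simplex.
5. After a scout of $a\in G$, set $w_H\leftarrow\max\{\nu,w_He^{\xi/\pi_a}\}$ for all $H\ni a$. If now $V_G\ge|G|k$, make a *payout*: reset the weights of $G$ to $\nu$ and add $k$ to the account of each action in $G$.
6. After a check of $a$, add $\xi$ to $y_a$.
7. If some $y_a\ge M$, restart with a learning phase.

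At the start of a round, $\pi_a\le1+V_G\le3d/\Delta$. So scouts have total probability at most $1/(2W)$, and checks at most $1/2$. Step 1 is therefore well defined.

Write $\bar\mu_t=\langle p_t,\mu_t\rangle$ and $x_t(a)=\bar\mu_t-\mu_t(a)$. Given the past, the adversary's move and a probe of $a$,

$$\mathbb E\,\xi=\tfrac12x_t(a)=\mathbb E[\mu_t(\hat S)-\mu_t(A_t)].\tag{4}$$

**Lemma 7.** *The expected regret of the learning rounds, plus the expected sum of $\mu_t(A_t)-\mu_t(\hat S)$ over the monitoring rounds, is at most $2\eta dT+M$.*

*Proof.* For $w\ge\nu$ and $|u|\le1$ we have $\max\{\nu,we^u\}\le w(1+u+u^2)+\nu|u|$. Take $u=\xi/\pi_a$ and sum over $H\ni a$. This shows that a scout raises $V_G$ by at most $\xi+2/\pi_a\le3$.

The savings $\sum_GV_G+\sum_ay_a$ start at $0$ and are never negative. A check changes them by $\xi$, a payout does not raise them, and a restart lowers them by at least $M$. The terms $2/\pi_a$ contribute $2\eta d$ per monitoring round in expectation. If $F$ is the number of restarts, then

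$$M\,\mathbb EF\le\mathbb E\sum_t\xi_t+2\eta dT .$$

Learning costs at most $M(F+1)$. By (4), the monitoring sum has expectation $-\mathbb E\sum_t\xi_t$. ∎

### Trend Detection

It remains to bound the loss from keeping an outdated incumbent. Call round $t$ *regular* if

$$\sum_{s\in I}(\mu_s(b)-\bar\mu_s)\le\frac{\Delta|I|}2+\Gamma-2C\tag{5}$$

for every interval $I\subseteq[1,t]$ inside one monitoring phase and every $b$ in the incumbent of that phase.

**Lemma 8.** *With probability at least $1-2/(KT)$, all rounds are regular and every learning phase contained in a trend returns the best set of that trend.*

*Proof.* Let $u_s$ be $\ell_s|_{\hat S}$ on heads and $0$ on tails, and let $\theta=\Delta/(4m)$. Projection does not increase distances to points of the simplex, so

$$\|p_{s+1}-e_b\|^2\le\|p_s-e_b\|^2-2\theta\langle u_s,e_b-p_s\rangle+\theta^2m .$$

Summing gives $\sum_I\langle u_s,e_b-p_s\rangle\le4m/\Delta+\Delta|I|/8$.

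Each term lies in $[-1,1]$ and has conditional mean $(\mu_s(b)-\bar\mu_s)/2$. We set it to $0$ in learning rounds and when $b\notin\hat S$. Apply Azuma–Hoeffding and a union bound over $I$ and $b$. Except with probability $1/(KT)$, each sum of conditional means exceeds the corresponding sum of terms by at most

$$\sqrt{8|I|\ln(KT)}\le\frac{\Delta|I|}8+\frac{16\ln(KT)}\Delta .$$

This yields (5).

In a learning phase inside a trend, take $b\in S_t$ and $a\notin S_t$. The difference of their observed totals has increments in $[-1,1]$. By (1), the conditional means sum to at least $\frac mK(\Delta L-2C)\ge\frac{\Delta L}{2K}$. A deviation this large has probability at most $e^{-\Delta^2L/(8K^2)}\le(KT)^{-3}$. A union bound over pairs and starting rounds finishes the proof. ∎

Fix a trend other than the first. Its *stale interval* $I$ consists of its regular monitoring rounds whose incumbent differs from $S_t$ and comes from a learning phase begun before the trend. This is an interval inside one monitoring phase. Whether $t\in I$ is determined before the learner's coins in round $t$. In the next two lemmas we assume $I$ is nonempty and condition on the history up to the adversary's move in its first round.

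Let $H^*=S_t\setminus\hat S$, and pair each $a\in H^*$ with a distinct $b\in\hat S\setminus S_t$. For a subinterval $I'\subseteq I$ put $\rho_a(I')=\sum_{t\in I'}(\mu_t(b)-\mu_t(a))$. By (5) and then (1),

$$\sum_{t\in I'}x_t(a)\ge\rho_a(I')-\frac{\Delta|I'|}2-\Gamma+2C\ge\frac12\max\{\Delta|I'|,\rho_a(I')\}-\Gamma.\tag{6}$$

**Lemma 9.** *The number $P$ of payouts during $I$ by blocks that meet $H^*$ satisfies $\mathbb EP\le48/(k\Delta)$.*

*Proof.* Suppose such a payout occurs in round $u$. Then $y_a\ge k$ for some $a\in H^*$. Let $Y$ be the running sum of $\xi$ over later checks of $a$. Stop when $Y=-k$, when $I$ ends, or after $W$ rounds.

Until then $y_a\ge k+Y\ge1$, so $a$ is checked with probability $\beta$ in each round. Put $\lambda=\Delta/8$. By (4), the increment $Y'$ of $Y$ in round $t$ satisfies $\mathbb E\,e^{-\lambda Y'}\le1+\beta(\lambda^2-\lambda x_t(a)/2)$. Hence the stopped process

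$$Q=\exp\Big(-\lambda Y+\beta\sum_{t>u}\big(\lambda x_t(a)/2-\lambda^2\big)\Big)$$

is a supermartingale starting at $1$. By (6) and $\beta\Gamma\le1$, after $n$ rounds we have $\ln Q\ge-\lambda Y+\beta\lambda^2n-\lambda/2$.

If $u+W+1\in I$, the process stopped either with $Y=-k$, or with $n=W$ and $Y<M$. In both cases $\ln Q\ge\lambda(k-1/2)\ge k\Delta/16$. By Markov's inequality and $k\Delta\le2$, the event $u+W+1\in I$ has conditional probability at most $e^{-k\Delta/16}\le1-k\Delta/32$.

Let $u_1$ be the first payout counted by $P$, and let $u_{i+1}$ be the first one after round $u_i+W$. The expected number of these times is at most $32/(k\Delta)$. Every other counted payout is a scout in some interval $(u_i,u_i+W]$, and each such interval contains at most $1/2$ scouts in conditional expectation. ∎

**Lemma 10.** $\ \mathbb E\sum_{t\in I}(\mu_t(\hat S)-\mu_t(S_t))\le800\,\Psi/\eta$.

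*Proof.* We always have $V_G\le|G|k+3$. Hence

$$0\le\ln(w_H/\nu)\le h:=\ln\big(1+(|G|k+3)/\nu\big).$$

Let $\Phi=\sum_G\ln(w_{G\cap H^*}/\nu)$, summed over the blocks that meet $H^*$. Between rounds $\Phi\le\kappa h$, where $\kappa$ is the number of these blocks. If $k=1$ we may take $\kappa=0$, because the blocks are then singletons and every increase of a weight causes an immediate payout.

A scout of $a\in H^*$ has probability $\eta\pi_a$, and its update raises $\Phi$ by at least $\xi/\pi_a$. The updates of other scouts leave $\Phi$ unchanged. A payout counted by $P$ lowers $\Phi$ by at most $h$. By (4) and Lemma 9,

$$\frac\eta2\,\mathbb E\sum_{t\in I}\sum_{a\in H^*}x_t(a)\le h\Big(\kappa+\frac{48}{k\Delta}\Big).$$

The right side is at most $196\Psi$ in each of three cases.

- If $d\le1/\Delta$, the bracket is at most $49$. Also $1/\nu\le\min\{2^d,(e(1+d/m))^m\}$, which gives $\ln(1/\nu)\le3m\ln(1+d/m)$. So $h\le\ln(10/\Delta^2)+\ln(1/\nu)\le4\Psi$.
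- If $d>1/\Delta$ and $m\Delta<1$, the bracket is at most $49m$, and $h=\ln(k+4)\le3\ln(1+\frac1{m\Delta})$.
- If $d>1/\Delta$ and $m\Delta\ge1$, then $k=1$. The right side is $48\ln5/\Delta$, while $\Psi\ge\ln2/\Delta$.

The sum in the lemma equals $\sum_{a\in H^*}\rho_a(I)$. By (6), its expectation is at most $784\Psi/\eta+2m\Gamma$. Finally $2m\Gamma\le W\le1/\eta$. ∎

**Theorem 11.** *In both regimes, Algorithm 1 satisfies, simultaneously for all $N\ge1$,*

$$R_N\le2\eta dT+\frac{800(N-1)\Psi}\eta+M+2 .$$

*Proof.* The regret comes from learning rounds, from probes and from the incumbent. Lemma 7 bounds the first two. On the event of Lemma 8, the incumbent equals $S_t$ in every monitoring round outside the stale intervals. Those rounds therefore contribute at most $mT\cdot2/(KT)\le2$ in expectation. Lemma 10 bounds each of the at most $N-1$ stale intervals. ∎

**Theorem 12.** *Consider the DSR.*

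1. *If $N\ge2$ and $T\ge N\Psi/\eta_0^2$, the minimax value of $R_N$ is $\Theta(\sqrt{Nd\Psi T})$.*
2. *If $T\ge\Psi/\eta_0^2$, one algorithm has $R_N=O(N\sqrt{d\Psi T})$ for all $N$. Every algorithm with $R_1=O(\sqrt{d\Psi T})$ has $R_N=\Omega(N\sqrt{d\Psi T})$ for all $2\le N\le\Delta\sqrt{T/(d\Psi)}$.*

*Under the hypotheses of Theorem 6, the same holds in the ARG up to an additive constant.*

*Proof.* For the upper bounds, use Theorem 11 with $\eta=\sqrt{N\Psi/(dT)}$ and $\eta=\sqrt{\Psi/(dT)}$ respectively, and note that $M+2\le1/\eta$. The lower bound in part 2 is Theorem 5. For part 1, use Theorem 5 with $R_1\le R_N$. The horizon condition gives $\Delta T\ge\sqrt{Nd\Psi T}$, because $\eta_0\le\Delta/d$. In the ARG, use Theorem 6 instead. ∎

### Extension to Anytime Version

The proof of Theorem 11 uses $T$ only as an upper bound on the number of rounds. We can therefore run Algorithm 1 on periods of length $T_i=2^i$, with $\eta=\min\{\sqrt{\Psi/(dT_i)},\eta_0\}$ and all parameters computed for $T_i$. Each period has at most $N$ trends. Summing over the periods gives

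$$R_N=O(N\sqrt{d\Psi T})+N\cdot\mathrm{poly}(K,C,1/\Delta,\ln T)$$

without knowledge of $N$ or $T$.

## VII. Conclusion

Against an adaptive adversary, the factor $m/\Delta$ and the logarithm of the horizon in the bound of [1] can be replaced by $\sqrt\Psi$, and by nothing of smaller order. The linear dependence on an unknown $N$ must stay unless the regret on a single trend is allowed to grow.

The lower bound holds for every horizon. The matching upper bound needs $T/N$ to exceed a large polynomial, which we have not optimized. When $d\le1/\Delta$, the algorithm may keep exponentially many weights. The lower bound in the ARG needs windows of length $\Omega(\ln(KT)/\Delta^2)$, and the rate for shorter windows remains open.
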